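# Sharp Margin Rates for the Bregman Proximal Point Algorithm on Separable Data: Arbitrary Stepsizes and the Lexicographic Structure of the Kullback-Leibler Geometry

Claude

*Autonomous unpublished manuscript*

## Abstract

On separable data with the exponential loss, the Bregman proximal point algorithm (BPPA) with the Kullback-Leibler (KL) divergence on the parameters is known to approach the maximum $\ell_1$-margin. That result requires a constant stepsize, gives no rate, and yields a limit direction only when the maximizer is unique. We remove all three restrictions. Let $v^*$ be the point in the convex hull of the signed samples whose sorted absolute entries are lexicographically smallest, and let $H_t$ be the accumulated stepsize. Every coordinate with $v_j^*\neq0$ has exact order $(\log H_t)^{|v_j^*|/\|v^*\|_\infty}$, whether or not it lies in the support of a maximizer. The margin gap of the last iterate has exact order $(\log H_t)^{-(1-\rho)}$, where $\rho$ is the ratio of the second-largest to the largest distinct nonzero value of $|v_j^*|$. If there is only one such value, the gap is $\mathcal O(\log\log H_t/\log H_t)$. The constants do not depend on the stepsizes, and the direction converges on every separable dataset when $H_t\to\infty$. The same conclusions hold for exponentiated gradient with small stepsizes. For general divergences, we show that the known alignment bound on the margin holds with a rate for all stepsizes, without its growth and curvature conditions.

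## 1 Introduction

BPPA minimizes a loss $\mathcal L$ through the steps

$$\theta_{t+1}\in\operatorname*{argmin}_{\theta\in\mathbb R^d}\ \mathcal L(\theta)+\frac1{2\eta_t}D_w(\theta,\theta_t),\qquad \theta_0=0, \tag{1}$$

where $D_w$ is the Bregman divergence of a distance-generating function (DGF) $w$. In separable linear classification the iterates escape to infinity, and the choice of $w$ affects the direction they take.

Anonymous (2026) proved two theorems on the resulting margin, both for a constant stepsize. Their Theorem 3.5 guarantees a fraction $c_w$ of the maximum margin when $w$ has alignment constant $c_w>0$ and meets growth and curvature conditions. Their Theorem 4.2 treats the KL divergence on the parameters, for which $c_w=0$, and shows that the $\ell_1$-margin tends to its maximum. They leave open a rate for the second theorem and adaptive stepsizes for both. We consider two questions.

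**Q1**: How fast does KL-BPPA approach the maximum margin, and which feature of the data sets the speed?

**Q2**: How do the margin guarantees depend on the stepsize schedule?

**The main difficulty and our approach.** In the KL geometry the parameters are exponentials of the mirror iterate. A rate that is exact up to constants therefore requires locating the mirror iterate up to a bounded error. The dual of the $\ell_1$-margin problem does not provide this location, because it can have many solutions. The choice among them is made by coordinates that are exponentially smaller than the leading ones, and the usual multiplicative-weights potential does not see those coordinates.

We use one potential for each scale. From the usual potential we subtract the smallest value that the larger coordinates can reach along a fixed polyhedral cone. The remainder grows at the rate of the next scale, whatever the step lengths. This leads to three results.

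First, we determine the growth exponents of the coordinates and of the last-iterate margin gap, and we prove directional convergence without a uniqueness assumption (Theorem 4.2). This main result answers **Q1**. Its bounds depend on the schedule only through the sum of the stepsizes, which answers **Q2** for the KL divergence.

Second, we derive the exact order for the loss-normalized schedules left open by Anonymous (2026) (Corollary 4.5), and we extend the theorem to exponentiated gradient (Proposition 4.6).

Third, we prove the alignment bound, with a rate, from $c_w>0$ alone and for arbitrary stepsizes (Theorem 3.1).

**Relation to prior work.** Soudry et al. (2018) showed, for almost all datasets, that gradient descent stays within bounded distance of a fixed ray. Theorem 4.2(a) is an analogue for the KL mirror iterate. The margin rates of Li et al. (2021), Sun et al. (2023) and Wang et al. (2023) concern strongly convex or homogeneous potentials, which excludes the KL geometry.

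In continuous time, the $\ell_1$ bias follows from Lyu & Li (2020) and Pesme et al. (2024); see also Moroshko et al. (2020). Ji & Telgarsky (2020) prove directional convergence of gradient flow on homogeneous models, and Jacobs & Montúfar (2026) obtain the orders of the loss and of the norm under mirror flow. Chizat & Bach (2020) bound the $\ell_1$-margin gap of the best iterate of a related method under one particular schedule. To our knowledge, the exact exponents below are new even for the flow.

The point $v^*$ is classical. It is a strict Chebyshev approximation (Rice, 1962), and the same construction defines the nucleolus (Schmeidler, 1969). Such points arise as limits of exponential-penalty paths (Cominetti & San Martín, 1994) and of averaged dual sequences of proximal methods (Iusem & Monteiro, 2000). Abernethy et al. (2024) prove convergence to them for very accurate minimizers of sums of exponentials, and for multiplicative weights with a suitable learning rate. Our iterates are nearly optimal only one step at a time, and their potential can exceed the global minimum by a constant factor. We also need a bounded residual, uniformly over schedules, in addition to a limit.

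## 2 Problem Setup

**Notation.** The signed samples (feature vector times label) are $z_1,\dots,z_n\in\mathbb R^d$, and $K$ is their convex hull. Set

$$\mathcal L(\theta)=\frac1n\sum_ie^{-\langle\theta,z_i\rangle},\qquad m(\theta)=\min_i\langle\theta,z_i\rangle=\min_{v\in K}\langle\theta,v\rangle .$$

For a norm with dual $\|\cdot\|_*$, let $R=\max_i\|z_i\|_*$. The maximum margin is

$$\gamma=\max_{\|u\|\le1}m(u)=\min_{v\in K}\|v\|_*,$$

where the second equality is the minimax theorem. We write $x_U$ for the restriction of $x$ to the coordinates in $U$.

**Condition 1** (Separability). *$0\notin K$; equivalently, $\gamma>0$.*

This condition is assumed throughout. As in Lyu & Li (2020), we work with the soft margin $\Gamma=-\log\mathcal L$. It is concave, $\Gamma(0)=0$, and $\nabla\Gamma(\theta)\in K$. It satisfies

$$\langle\theta,\nabla\Gamma(\theta)\rangle\le\Gamma(\theta),\qquad m(\theta)\le\Gamma(\theta)\le m(\theta)+\log n. \tag{2}$$

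The DGF $w$ is convex and differentiable, and $D_w(x,y)=w(x)-w(y)-\langle\nabla w(y),x-y\rangle$. The stepsizes $\eta_t>0$ are arbitrary and may depend on the iterates. Along (1) the loss is non-increasing, and

$$\nabla w(\theta_{t+1})-\nabla w(\theta_t)=\tau_t\nabla\Gamma(\theta_{t+1}),\qquad \tau_t:=2\eta_t\mathcal L(\theta_{t+1}). \tag{3}$$

We put

$$\Delta_t=\theta_{t+1}-\theta_t,\qquad H_t=\sum_{s<t}2\eta_s,\qquad A_t=\sum_{s<t}\tau_s .$$

The quantity $A_t$ is the dual clock of Anonymous (2026).

## 3 The Alignment Bound for Arbitrary Stepsizes

The alignment constant $c_w$ of Anonymous (2026) is the largest $c\in[0,1]$ such that

$$\langle\nabla w(x)-\nabla w(y),x-y\rangle\ge c\,\|x-y\|\,\|\nabla w(x)-\nabla w(y)\|_*\quad\text{for all }x,y. \tag{4}$$

**Theorem 3.1** (Alignment alone suffices). *Let $d\ge2$ and $c_w>0$. There is $H_*$, depending only on $w$, the norm and the data, such that every sequence obeying (1) satisfies*

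$$m(\theta_t)\ge c_w\gamma\sum_{s<t}\|\Delta_s\|-\log n\quad\text{for all }t,$$

*and, whenever $H_t\ge H_*$,*

$$m\Big(\frac{\theta_t}{\|\theta_t\|}\Big)\ge c_w\gamma-\frac{2R\log n}{\log H_t}.$$

The factor $c_w$ cannot be raised in general (Anonymous, 2026, Theorem 3.8). The gain is that no growth condition, curvature condition or constant stepsize is needed, and the rate always holds. For $d=1$, every separator has the maximum margin.

**Proof idea.** Applying concavity to $\Gamma$, instead of convexity to $\mathcal L$, gives a path-length inequality with no discretization error. The steps therefore need not vanish. Moreover, (4) already forces $w$ to grow at most polynomially. See Appendix A.

## 4 Parameter-Space KL: Exact Rates of Convergence

**Setup.** From now on $\|\cdot\|=\|\cdot\|_1$. Following Kivinen & Warmuth (1997), write $\theta=\theta^+-\theta^-$ and start from $\theta_0^\pm=\beta\in\mathbb R^d_{++}$. A step of KL-BPPA minimizes

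$$\mathcal L(\theta^+-\theta^-)+\frac1{2\eta_t}\big[\mathrm{KL}(\theta^+\|\theta^+_t)+\mathrm{KL}(\theta^-\|\theta^-_t)\big],$$

where $\mathrm{KL}(x\|y)=\sum_j(x_j\log(x_j/y_j)-x_j+y_j)$. The objective is strictly convex and coercive, with infinite slope at the boundary, so it has a unique minimizer, which is positive. The stationarity conditions give $\theta_t^\pm=\beta e^{\pm\psi_t}$ componentwise, where

$$\psi_0=0,\qquad\psi_{t+1}=\psi_t+\tau_t\nabla\Gamma(\theta_{t+1}),\qquad\theta_t=\nabla F(\psi_t),\qquad F(\psi):=\sum_j2\beta_j\cosh\psi_j. \tag{5}$$

This is (1) for the hyperbolic entropy $w=F^*$ (Ghai et al., 2020; Anonymous, 2026, Lemma 4.1). Let $\mu_1(\theta)=m(\theta)/\|\theta\|_1$, and let $\mathcal U^*=\{u:\|u\|_1\le1,\ m(u)\ge\gamma\}$ be the set of maximizers.

### 4.1 The Lexicographic Minimizer and the Main Theorem

**Definition 4.1** (Lexicographic minimizer). *For $v\in K$, list $|v_1|,\dots,|v_d|$ in non-increasing order. Let $v^*$ be the point of $K$ whose list is lexicographically smallest. Its levels $\lambda_1>\dots>\lambda_k>0$ are the distinct nonzero values of $|v_j^*|$. We set $\lambda_{k+1}=0$ and $\rho=\lambda_2/\lambda_1\in[0,1)$.*

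A nonempty compact convex set has exactly one point whose increasingly sorted entries are lexicographically largest (Abernethy et al., 2024, Theorems 1 and 2). Applied to $\{(v,-v):v\in K\}$, this shows that $v^*$ is well defined. Its top level is $\lambda_1=\min_{v\in K}\|v\|_\infty=\gamma$.

We write $f\asymp g$ when $C^{-1}g\le f\le Cg$.

**Theorem 4.2** (Exact asymptotics of KL-BPPA). *There are constants $C$ and $H_*$, depending only on the data and $\beta$, such that (a)–(c) hold for every schedule and every $t$ with $H_t\ge H_*$.*

*(a) (mirror iterate) $|\psi_{t,j}-A_tv_j^*|\le C$ whenever $v_j^*\ne0$, and $|\gamma A_t-\log\log H_t|\le C$.*

*(b) (coordinates) If $v_j^*\neq0$, then*

$$\operatorname{sign}(v_j^*)\,\theta_{t,j}\asymp(\log H_t)^{|v_j^*|/\gamma}.$$

*If $v_j^*=0$, then $|\theta_{t,j}|\le C\log\log H_t$.*

*(c) (margin) If $\rho>0$, then*

$$\gamma-\mu_1(\theta_t)\ \asymp\ \operatorname{dist}\Big(\frac{\theta_t}{\|\theta_t\|_1},\mathcal U^*\Big)\ \asymp\ (\log H_t)^{-(1-\rho)}.$$

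*If $\rho=0$, the gap and the distance are at most $C\log\log H_t/\log H_t$. If in addition $v^*$ has no zero entry, they are at most $C/\log H_t$.*

*(d) (limit) Suppose $H_t\to\infty$. Then $\theta_{t,j}/(\log H_t)^{|v_j^*|/\gamma}$ has a nonzero limit whenever $v_j^*\ne0$, and $\|\theta_t\|_1/\log H_t\to1/\gamma$. The direction $\theta_t/\|\theta_t\|_1$ converges to a maximizer whose support contains the support of every other maximizer.*

For a constant stepsize and $\rho>0$, the gap has exact order $(\log t)^{-(1-\rho)}$. Since the lower bound is uniform, redistributing a given total $H_t$ among the steps improves the gap by at most a constant factor. Part (b) shows that sparsity appears only after normalization: an off-support coordinate with $v_j^*\neq0$ diverges, though more slowly than the support coordinates. The constants depend on the polyhedral geometry of $K$, and we do not make them explicit.

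**Proof idea.** Theorem 4.4 below locates the mirror iterate and gives (b) in terms of the dual clock. The off-support coordinates then bound the gap from below. For the upper bound we must also control $\langle\theta_t,v^*\rangle-\Gamma(\theta_t)$ at each iterate. When the gradient is close to $v^*$ on the leading coordinates, this quantity is at most of the order of the off-support mass plus one. When the gradient is not close, the step decreases it. Finally, we show that $e^{\gamma A_t}\asymp\log H_t$. See Appendix C.

### 4.2 Greedy Sequences Track a Ray

Only one property of (5) is needed to locate the mirror iterate.

**Definition 4.3** (Greedy sequence). *Let $E\ge0$. A sequence $(\psi_t)$ with $\psi_0=0$ and step lengths $\tau_t>0$ is $E$-greedy if, for every $t$,*

$$\psi_{t+1}\in\psi_t+\tau_tK\qquad\text{and}\qquad F(\psi_{t+1})\le\min_{v\in K}F(\psi_t+\tau_tv)+E\tau_t .$$

The case $E=0$ is a form of the exponential multiplier method (Tseng & Bertsekas, 1993). KL-BPPA is $(\log n)$-greedy. Indeed, convexity of $F$ and (2) give, for every $v\in K$,

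$$F(\psi_t+\tau_tv)-F(\psi_{t+1})\ge\tau_t\langle\theta_{t+1},v-\nabla\Gamma(\theta_{t+1})\rangle\ge-\tau_t\log n. \tag{6}$$

**Theorem 4.4** (Bounded residual). *There is $C=C(K,\beta,E)$ such that every $E$-greedy sequence satisfies, for all $t$ and with $A_t=\sum_{s<t}\tau_s$,*

$$|\psi_{t,j}-A_tv_j^*|\le C\quad\text{if }v_j^*\ne0,\qquad\cosh\psi_{t,j}\le C(1+A_t)\quad\text{if }v_j^*=0.$$

*If $A_t\to\infty$, then $\psi_{t,j}-A_tv_j^*$ converges for every $j$ with $v_j^*\ne0$.*

**Proof idea.** Let $V_l$ be $F$ minus the least value that the coordinates of the top $l$ levels can attain along the tangent cone of $K$ at $v^*$. We show by induction on $l$ that $V_l$ grows at most at the exponential rate $\lambda_{l+1}$. Each step is compared with a move along $v^*$ followed by a correction. To build the correction, we decompose the optimal displacement into sign-compatible generators of the cone and cap their coefficients. This cancels the faster growth of the upper levels at a summable cost to the lower ones. See Appendix B.

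### 4.3 Adaptive Stepsizes and Exponentiated Gradient

**Corollary 4.5** (Loss-normalized stepsizes). *Let $\eta_t=\alpha(t+1)^{-s}/\mathcal L(\theta_t)$ with $\alpha>0$ and $0\le s<1$. Then $\log H_t=\Theta(t\log t)$. In particular, KL-BPPA converges in direction, and if $\rho>0$ then*

$$\gamma-\mu_1(\theta_t)=\Theta\big((t\log t)^{-(1-\rho)}\big).$$

The adaptive schedule of Anonymous (2026) is the case $\alpha=1$, $s=1/2$.

The explicit counterpart of (5) is exponentiated gradient:

$$\psi_{t+1}=\psi_t+\tau_t\nabla\Gamma(\theta_t),\qquad\tau_t=2\eta_t\mathcal L(\theta_t),\qquad\theta_t=\nabla F(\psi_t),\qquad\psi_0=0. \tag{7}$$

**Proposition 4.6** (Exponentiated gradient). *There is $\eta_*>0$, depending only on the data and $\beta$, such that Theorem 4.2 holds for (7) under every schedule with $\eta_t\le\eta_*$.*

Both statements are proved in Appendix D.

## 5 Worked Examples

**Every exponent occurs.** For the single sample $z=(1,\rho)$ with $0<\rho<1$, we have $v^*=z$. With a constant stepsize the gap has order $(\log t)^{-(1-\rho)}$. Hence no fixed $c>0$ gives a rate $\mathcal O((\log t)^{-c})$ on all datasets.

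**A degenerate dual.** Let $z_1=(1,0.6,0)$ and $z_2=(1,0,0.3)$. Every point of $K$ minimizes $\|\cdot\|_\infty$, and $v^*=(1,0.2,0.2)$. The gap therefore has order $(\log H_t)^{-4/5}$. Uniform sample weights would suggest $\rho=0.3$, and the Euclidean minimum-norm point would suggest $\rho=0.24$. Neither gives the correct exponent.

**The five-dimensional example of Anonymous (2026).** For the dataset in their Appendix G, complementary slackness makes the dual solution unique, so $v^*=\frac1{110}(5,69,-4,69,1)$. The gap has order $(\log t)^{-64/69}$. The three off-support coordinates eventually grow like $(\log t)^{5/69}$, $-(\log t)^{4/69}$ and $(\log t)^{1/69}$. This regime starts late. At $t=10^6$ the first of these powers is only about $1.2$, and their reported run has not yet reached the final signs of the first and third coordinates.

## 6 Conclusion

For **Q1**, the exponents of KL-BPPA are read off the lexicographic minimizer of the data polytope, and the margin rate is set by its two highest levels. For **Q2**, both this rate and the alignment bound depend on the schedule only through $H_t$. We have not determined the exact order when $\rho=0$, explicit values of the constants, or which maximizer of largest support is selected when there are several.

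## A Proof of Theorem 3.1

**Step 1 (path length).** By (3), $\nabla\Gamma(\theta_{s+1})$ is a positive multiple of $\nabla w(\theta_{s+1})-\nabla w(\theta_s)$. It lies in $K$, so its dual norm is at least $\gamma$. Concavity and (4) give

$$\Gamma(\theta_{s+1})-\Gamma(\theta_s)\ge\langle\nabla\Gamma(\theta_{s+1}),\Delta_s\rangle\ge c_w\gamma\|\Delta_s\|.$$

Summing and using (2) proves the first claim.

**Step 2 (polynomial growth).** This property is known from the quasisymmetry of such monotone maps (Kovalev, 2007); we give a direct argument. By equivalence of norms, (4) holds for the Euclidean norm $|\cdot|$ with some constant $\delta\in(0,1]$. Put

$$g=\nabla w-\nabla w(0),\qquad M(s)=\max_{|x|\le s}|g(x)|,\qquad q=\sqrt{1-\delta^2/4}.$$

Let $0<|y|\le s$. Since $d\ge2$, there are unit vectors $u_\pm$ with $\langle u_\pm,y\rangle=\delta|y|/2$ and $|u_++u_-|=\delta$. The points $x_\pm=y-\langle u_\pm,y\rangle u_\pm$ have norm $q|y|$. Applying (4) to the pairs $(y,x_\pm)$ gives

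$$\delta\big(|g(y)|-M(qs)\big)\le\langle g(y),u_\pm\rangle+M(qs).$$

Adding the two inequalities yields $\delta|g(y)|\le4M(qs)$. Hence $M(s)\le(4/\delta)M(qs)$, and iterating this bound gives $D_w(u,0)\le C(1+\|u\|)^p$ for some $C,p$.

**Step 3 (rate).** The three-point inequality (Chen & Teboulle, 1993) states that, for every $u$,

$$2\eta_s\big(\mathcal L(\theta_{s+1})-\mathcal L(u)\big)\le D_w(u,\theta_s)-D_w(u,\theta_{s+1}).$$

Summing and using monotonicity of the loss gives $\mathcal L(\theta_t)\le\mathcal L(u)+D_w(u,0)/H_t$. Take $u$ to be a unit maximizer multiplied by $\gamma^{-1}\log H_t$, so that $\mathcal L(u)\le1/H_t$. By Step 2, $\mathcal L(\theta_t)\le H_t^{-1/2}$ once $H_t$ exceeds some $H_*>1$. Then

$$R\|\theta_t\|\ge\Gamma(\theta_t)\ge\tfrac12\log H_t .$$

Divide the first claim by $\|\theta_t\|$ and use $\sum_{s<t}\|\Delta_s\|\ge\|\theta_t\|$. ∎

## B Proof of Theorem 4.4

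**Reading guide.** Lemma B.1 is the only place where lexicographic minimality is used. Lemma B.2 is the one-step estimate, and Proposition B.3 iterates it across the levels. The positive constants $c,C$ may change from line to line. They depend only on $K,\beta,E$, and never on $t$ or the step lengths.

Since $F$ is even in each coordinate, we may reflect coordinates and assume $v^*\ge0$. Define

$$U_l=\{j:v_j^*\ge\lambda_l\}\quad(1\le l\le k),\qquad U_0=\emptyset,\qquad\delta=\min_{1\le l\le k}(\lambda_l-\lambda_{l+1}).$$

Let $\mathcal C=\{s(v-v^*):s\ge0,\ v\in K\}$. This is a polyhedral convex cone, and so is its projection $\mathcal C_U$ onto $\mathbb R^U$. The residual $r_t=\psi_t-A_tv^*$ satisfies

$$r_0=0,\qquad r_s-r_t\in\mathcal C\quad\text{for }s\ge t. \tag{8}$$

For $0\le l\le k$, set

$$F_l(\psi)=\sum_{j\in U_l}\beta_je^{\psi_j},\qquad\widehat F_l(\psi)=\inf_{\xi\in\mathcal C}F_l(\psi+\xi),$$

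$$D_l=F_l-\widehat F_l,\qquad Y_l=F-F_l,\qquad V_l=D_l+Y_l=F-\widehat F_l.$$

Since $F_l$ depends only on the coordinates in $U_l$, we also allow displacements in $\mathbb R^{U_l}$ in its argument. The definitions give $D_l\ge0$, $Y_l\ge0$ and $V_l\le V_{l-1}\le V_0=F$. They also give, for $\xi\in\mathcal C$, $x\in\mathbb R^d$ and $\tau\ge0$,

$$\widehat F_l(\psi+\xi)\ge\widehat F_l(\psi),\qquad Y_l(\psi+\tau v^*+x)\le e^{\lambda_{l+1}\tau+\|x\|_\infty}Y_l(\psi). \tag{9}$$

The *top level* of a nonzero vector $\xi$ is $\max\{v_j^*:\xi_j\neq0\}$. The next lemma is a form of the criterion of Kohlberg (1971).

**Lemma B.1** (No descent on the upper levels). *Let $U=U_l$ with $l\ge1$. Every nonzero $\xi\in\mathcal C_U$ has a positive entry at its top level. Moreover, $\|\xi\|_\infty\le C\max_j\xi_j$ on $\mathcal C_U$.*

*Proof.* Let $\lambda_i$ be the top level of $\xi$, and suppose the first claim fails. Then $\xi_{U_i}\le0$ and $\xi_{U_i}\neq0$. Lift $\xi$ to $\bar\xi\in\mathcal C$. For small $s>0$, the point $v=v^*+s\bar\xi$ lies in $K$, and its entries in $U_i$ are positive and exceed the moduli of all its other entries. The first $|U_i|$ sorted moduli of $v$ are thus termwise at most those of $v^*$, with a smaller sum. This contradicts Definition 4.1. The second claim follows by compactness of the unit sphere of $\mathcal C_U$. ∎

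**Lemma B.2** (One step). *Fix $1\le l\le k$ and $U=U_l$. Suppose $\|r_{t,U}\|_\infty\le B$, and put*

$$b_j=e^{-\delta A_t}+\big(V_l(\psi_t)\,e^{-v_j^*A_t}\big)^{1/2},\qquad b=\max_{j\in U}b_j.$$

*There are positive constants $\kappa,\tau_*,C_1,c,C$, which may also depend on $B$, with the following properties.*

*(i) If $\tau_t\ge\tau_*$, then $V_l(\psi_{t+1})\le Ce^{\lambda_{l+1}\tau_t}V_l(\psi_t)+E\tau_t$.*

*(ii) If $C_1e^{-\delta A_t}\le\varepsilon\le\kappa$, then $V_l(\psi_{t+1})\le e^{X}V_l(\psi_t)+E\tau_t$, where*

$$X=\max\Big\{\max_{j\in U}\tau_t\Big(v_j^*-\frac{c\varepsilon}{b_j}\Big),\ \ \lambda_{l+1}\tau_t+C\min(\varepsilon\tau_t,b)\Big\}.$$

*Proof.* Write $\psi=\psi_t$, $\tau=\tau_t$, $A=A_t$ and $\tilde\psi=\psi+\tau v^*$.

**Step 1 (generators).** We use a sign-compatible decomposition in the spirit of Rockafellar (1969). The intersection of $\mathcal C_U$ with each closed orthant is finitely generated. Collect the nonzero generators, normalized by $\|\nu\|_\infty=1$, in a finite set $\mathcal N$. Let $m_0>0$ be a lower bound on the moduli of their nonzero entries.

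For each $\nu\in\mathcal N$, fix a lift $\bar\nu=s_\nu(v_\nu-v^*)$ with $s_\nu>0$ and $v_\nu\in K$. Let $\kappa=1/(1+\sum_\nu s_\nu)$. By convexity of $K$,

$$\tau v^*+\sum_\nu h_\nu\bar\nu\in\tau K\qquad\text{whenever }0\le h_\nu\le\kappa\tau. \tag{10}$$

**Step 2 (the optimal displacement is bounded).** By Lemma B.1, $F_l(\tilde\psi+\cdot)$ is coercive on $\mathcal C_U$, so it has a minimizer $\xi$ there. Write $\xi=\sum_\nu\alpha_\nu\nu$, where every generator in the sum has $\alpha_\nu>0$ and lies in one fixed orthant containing $\xi$. All sums below run over these generators. For $j\in U$, set

$$p_j=\beta_je^{\tilde\psi_j+\xi_j},\qquad y_j=e^{-\tau v_j^*}p_j=\beta_je^{\psi_j+\xi_j}.$$

Since $\xi\pm s\nu\in\mathcal C_U$ for small $s$, optimality gives

$$\langle p,\nu\rangle=0. \tag{11}$$

Let $\lambda$ be the top level of $\nu$. By Lemma B.1, some $j$ has $v_j^*=\lambda$ and $\nu_j\ge m_0$. For this index $\xi_j\ge m_0\alpha_\nu$, so

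$$p_j\nu_j\ge m_0\beta_j\,e^{\lambda(A+\tau)-B+m_0\alpha_\nu}.$$

An index $i$ with $\nu_i<0$ has $\xi_i\le0$, so $p_i|\nu_i|\le\beta_ie^{\lambda(A+\tau)+B}$. Now (11) forces $\alpha_\nu\le C$. Consequently,

$$\|\xi\|_\infty\le C,\qquad y_j\asymp e^{v_j^*A}. \tag{12}$$

Using (11) again,

$$\langle y,\nu\rangle=\langle y-e^{-\tau\lambda}p,\nu\rangle=\sum_jy_j\nu_j\big(1-e^{-\tau(\lambda-v_j^*)}\big).$$

Only indices with $v_j^*\le\lambda-\delta$ contribute to this sum, whereas $\sum_jy_j|\nu_j|\ge ce^{\lambda A}$. Therefore

$$|\langle y,\nu\rangle|\le C\min(\tau,1)\,e^{-\delta A}\sum_jy_j|\nu_j|. \tag{13}$$

**Step 3 (a comparison step).** For $h>0$, split $\xi=\chi+\zeta$ with

$$\chi=\sum_\nu\min(\alpha_\nu,h)\,\nu,\qquad\zeta=\sum_\nu(\alpha_\nu-h)_+\,\nu,$$

and let $\bar\chi=\sum_\nu\min(\alpha_\nu,h)\bar\nu$. The vectors $\chi$ and $\zeta$ lie in the orthant of $\xi$, and

$$\zeta_j\ne0\quad\Longrightarrow\quad|\xi_j|\ge|\chi_j|\ge m_0h. \tag{14}$$

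Put $\varphi(s)=e^{-s}-1+s$, which is comparable to $s^2$ on bounded sets. Since $\langle p,\zeta\rangle=0$,

$$F_l(\tilde\psi+\chi)-\widehat F_l(\tilde\psi)=\sum_jp_j(e^{-\zeta_j}-1)=\sum_jp_j\varphi(\zeta_j).$$

Suppose $h\le\kappa\tau$. By (10) and greediness, $F(\psi_{t+1})\le F(\tilde\psi+\bar\chi)+E\tau$. Also $\psi_{t+1}-\tilde\psi\in\mathcal C$, so $\widehat F_l(\psi_{t+1})\ge\widehat F_l(\tilde\psi)$. With (9), we obtain

$$V_l(\psi_{t+1})\le\sum_{j\in U}e^{\tau v_j^*}y_j\varphi(\zeta_j)+e^{\lambda_{l+1}\tau+\|\bar\chi\|_\infty}Y_l(\psi)+E\tau. \tag{15}$$

If $\kappa\tau$ is at least the uniform bound on the $\alpha_\nu$, then $h=\kappa\tau$ gives $\zeta=0$ and $\|\bar\chi\|_\infty\le C$. This proves (i).

**Step 4 (a lower bound before the step).** For any $h>0$ we have $\zeta\in\mathcal C_U$. Hence

$$\begin{aligned}D_l(\psi)&\ge F_l(\psi)-F_l(\psi+\zeta)=\sum_jy_je^{-\chi_j}(e^{-\zeta_j}-1)\\&=\sum_jy_j\varphi(\zeta_j)-\langle y,\zeta\rangle+\sum_jy_j(e^{-\chi_j}-1)(e^{-\zeta_j}-1).\end{aligned}$$

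By (12), (14) and the agreement of signs, the last sum is at least $2c_1h\sum_jy_j|\zeta_j|$ for a constant $c_1>0$. The generators share an orthant, so (13) also holds with $\zeta$ in place of $\nu$. Thus, for $C_1$ large enough and every $h\ge h_0:=C_1\min(\tau,1)e^{-\delta A}$,

$$D_l(\psi)\ge\sum_jy_j\big(\varphi(\zeta_j)+c_1h|\zeta_j|\big). \tag{16}$$

Apply this first with $h=h_0$. By (12), $|\zeta_j|\le C(V_l(\psi)e^{-v_j^*A})^{1/2}$, while $|\chi_j|\le|\mathcal N|h_0$. Therefore

$$|\xi_j|\le Cb_j,\qquad\alpha_\nu\le\|\xi\|_\infty\le Cb. \tag{17}$$

**Step 5 (proof of (ii)).** Now take $h=\varepsilon\tau$, which lies in $[h_0,\kappa\tau]$. If $\zeta_j\ne0$, then (14) and (17) give $h/b_j\le C$ and $\varphi(\zeta_j)\le Cb_j|\zeta_j|$. For suitable constants $c',c>0$, it follows that

$$\varphi(\zeta_j)+c_1h|\zeta_j|\ge(1+c'h/b_j)\,\varphi(\zeta_j)\ge e^{ch/b_j}\varphi(\zeta_j).$$

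By (16), the first term on the right of (15) is then at most

$$\max_{j\in U}e^{\tau(v_j^*-c\varepsilon/b_j)}\,D_l(\psi).$$

By (17), $\|\bar\chi\|_\infty\le C\min(\varepsilon\tau,b)$. Since $V_l=D_l+Y_l$, this proves (ii). ∎

Define $\omega_l(a)=e^{\lambda_la}$ for $1\le l\le k$, and $\omega_{k+1}(a)=1+a$.

**Proposition B.3** (Growth of the potentials). *For $0\le l\le k$ and all $t$,*

$$V_l(\psi_t)\le C\omega_{l+1}(A_t),\qquad|r_{t,j}|\le C\quad(j\in U_l).$$

*Proof.* We use a discrete Grönwall bound. Suppose $x_{t+1}\le e^{\lambda\tau_t+\epsilon_t}x_t+E\tau_t$ for $t\ge t_0$, with $x_t,\epsilon_t,\lambda\ge0$. Then

$$e^{-\lambda A_t}x_t\le e^{\sum_s\epsilon_s}\Big(e^{-\lambda A_{t_0}}x_{t_0}+E\sum_{s<t}\tau_se^{-\lambda A_{s+1}}\Big). \tag{18}$$

The last sum is at most $1/\lambda$ if $\lambda>0$, and it equals $A_t$ if $\lambda=0$.

For $l=0$, comparison with $v^*$ gives $F(\psi_{t+1})\le e^{\lambda_1\tau_t}F(\psi_t)+E\tau_t$, and (18) applies. Now let $l\ge1$ and assume the claim for all smaller indices.

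**Step 1 (residual).** If $v_j^*=\lambda_i$ with $i\le l$, then

$$\beta_je^{\psi_{t,j}}\le Y_{i-1}(\psi_t)\le V_{i-1}(\psi_t)\le Ce^{\lambda_iA_t}.$$

Hence $r_{t,j}\le C$ on $U_l$. By (8) and Lemma B.1, $\|r_{t,U_l}\|_\infty\le C$. Lemma B.2 therefore applies at every step with the same constants.

**Step 2 (initial steps).** Fix a threshold $a\ge0$ and suppose $A_t\le a$. If $\tau_t<\tau_*$, then $V_l(\psi_{t+1})\le F(\psi_{t+1})\le Ce^{\lambda_1(a+\tau_*)}$. Otherwise, Lemma B.2(i) gives

$$V_l(\psi_{t+1})\le Ce^{\lambda_1a}e^{\lambda_{l+1}\tau_t}+E\tau_t.$$

Thus $V_l(\psi_t)\le C(a)\,\omega_{l+1}(A_t)$ holds up to and including the first index with $A_t>a$, and for all $t$ if there is no such index. In the next two steps, it is therefore enough to prove a recursion for $A_t$ beyond a constant threshold.

**Step 3 (a first gain in the exponent).** We have $V_l(\psi_t)\le V_{l-1}(\psi_t)\le Ce^{\lambda_lA_t}$. Hence $b_j\le C$ when $v_j^*=\lambda_l$, and $b_j\le Ce^{-\delta A_t/2}$ when $v_j^*>\lambda_l$.

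Fix $\varepsilon\in(0,\kappa]$ so small that the second entry of $X$ is at most $(\lambda_{l+1}+\delta/2)\tau_t$. For $A_t$ beyond a constant threshold, this $\varepsilon$ is admissible in Lemma B.2(ii), and $v_j^*-c\varepsilon/b_j\le0$ whenever $v_j^*>\lambda_l$. Thus $X\le(\lambda_l-\sigma)\tau_t$ for a constant $\sigma\in(0,\delta/2]$. Since $\lambda_l-\sigma>\lambda_{l+1}$, Step 2 and (18) give

$$V_l(\psi_t)\le Ce^{(\lambda_l-\sigma)A_t}\qquad\text{for all }t.$$

**Step 4 (the full gain).** By Step 3, $b\le C_2e^{-\sigma A_t/2}$ for a constant $C_2$. Choose

$$\varepsilon=\max(C_1,\lambda_1C_2/c)\,e^{-\sigma A_t/2},$$

with $c$ as in Lemma B.2. This choice is admissible beyond a constant threshold, and it makes the first entry of $X$ non-positive. Hence $X\le\lambda_{l+1}\tau_t+\epsilon_t$, where

$$\epsilon_t=C\min(\tau_t,1)\,e^{-\sigma A_t/2}\le Ce^{\sigma/2}\int_{A_t}^{A_{t+1}}e^{-\sigma a/2}\,da .$$

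The sum of the $\epsilon_t$ is bounded by a constant. Step 2 and (18) with $\lambda=\lambda_{l+1}$ complete the induction. ∎

**Proof of Theorem 4.4.** The two bounds follow from Proposition B.3 with $l=k$, because $2\beta_j\cosh\psi_{t,j}\le Y_k(\psi_t)$ when $v_j^*=0$.

Suppose $A_t\to\infty$, and suppose that the bounded sequence $r_{t,U_k}$ has two distinct limit points $r$ and $r'$. By (8) and closedness of $\mathcal C_{U_k}$, both $\xi=(r'-r)/2$ and $-\xi$ belong to $\mathcal C_{U_k}$. Let $\lambda>0$ be the top level of $\xi$, and let $J=\{j:v_j^*=\lambda\}$. We have

$$F_k(\psi_t)-F_k(\psi_t+\xi)\le D_k(\psi_t)\le C(1+A_t).$$

The terms above level $\lambda$ cancel on the left. Divide by $e^{\lambda A_t}$ and pass to the limit along a subsequence converging to $r$. This gives

$$\sum_{j\in J}\beta_je^{r_j}\le\sum_{j\in J}\beta_je^{(r_j+r_j')/2}.$$

Using $-\xi$ gives the same inequality with $r$ and $r'$ exchanged. Since $r_J\neq r'_J$, the sum of the two inequalities contradicts strict convexity of the exponential. ∎

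## C Proof of Theorem 4.2

**Reading guide.** We keep the notation of Appendix B, including the normalization $v^*\ge0$. Lemma C.1 supplies the control of the last iterate. Steps 1–3 prove the estimates in the dual clock, and Steps 4–5 convert them to $H_t$.

Let $S=U_1$ and $G(\theta)=\langle\theta,v^*\rangle-\Gamma(\theta)$. The function $G$ is convex and $2R$-Lipschitz in $\|\cdot\|_1$, with $G(0)=0$.

**Lemma C.1** (Two kinds of steps). *There are positive constants $\kappa_1,a,c$ with the following properties.*

*(i) If $g=\nabla\Gamma(\theta)-v^*$ satisfies $\|g_S\|_\infty\le\kappa_1$, then $G(\theta)\le6R\|\theta_{S^c}\|_1+\log n$.*

*(ii) Along an $E$-greedy sequence, put $\theta_t=\nabla F(\psi_t)$ and $g=(r_{t+1}-r_t)/\tau_t$. If $\|g_S\|_\infty>\kappa_1$ and $A_{t+1}\ge a$, then $\langle g,\Delta_t\rangle\ge c\tau_te^{\gamma A_{t+1}}$.*

*Proof.* (i) The projection of $K-v^*$ onto $\mathbb R^S$ is a polytope containing $0$, so near $0$ it coincides with the cone it generates. For small enough $\kappa_1$, there is therefore $g'\in K-v^*$ with $g'_S=2g_S$. By (2),

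$$G(\theta)\le-\langle\theta,g\rangle,\qquad-G(\theta)\le\langle\theta,g'\rangle+\log n.$$

Adding twice the first inequality to the second gives $G(\theta)\le\langle\theta,g'-2g\rangle+\log n$. The vector $g'-2g$ vanishes on $S$ and has entries of modulus at most $6R$.

(ii) Write $\tau=\tau_t$, $A=A_{t+1}$, and $x_j=\beta_je^{\psi_{t+1,j}}$ for $j\in S$. Since $r_{t,S}$ is uniformly bounded, $x_j\asymp e^{\gamma A}$ and $\tau\le C/\kappa_1$. During this step, each exponential in $Y_1$ changes by at most $C\tau$ times its final value. Moreover, $Y_1(\psi_{t+1})\le C\omega_2(A)$. Hence

$$\langle g,\Delta_t\rangle\ge(1-e^{-\tau\gamma})\langle x,g_S\rangle+e^{-\tau\gamma}\sum_{j\in S}x_jg_j(1-e^{-\tau g_j})-C\tau\omega_2(A).$$

The summands in the middle term are non-negative and $\|g_S\|_\infty>\kappa_1$, so that term is at least $c\tau e^{\gamma A}$. For the first term, $g\in\mathcal C$ and Taylor's theorem give, for $0<s\le1$,

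$$C\omega_2(A)\ge D_1(\psi_{t+1})\ge F_1(\psi_{t+1})-F_1(\psi_{t+1}+sg)\ge-s\langle x,g_S\rangle-Cs^2e^{\gamma A}.$$

Altogether,

$$\langle g,\Delta_t\rangle\ge\tau e^{\gamma A}\big(c-Cs-Cs^{-1}\omega_2(A)e^{-\gamma A}\big).$$

Since $\omega_2(A)e^{-\gamma A}\to0$, it suffices to choose $s$ small and then $a$ large. ∎

**Step 1 (coordinates).** By (6), Appendix B applies with $E=\log n$. This proves the first part of (a). Recall that $\theta_{t,j}=2\beta_j\sinh\psi_{t,j}$. After enlarging $a$, we have for $A_t\ge a$

$$\theta_{t,j}\asymp e^{v_j^*A_t}\ \ (v_j^*>0),\qquad|\theta_{t,j}|\le CA_t\ \ (v_j^*=0),\qquad\|\theta_t\|_1\asymp e^{\gamma A_t}. \tag{19}$$

**Step 2 (a pointwise bound on $G$).** Put $W_t=1+\max_{s\le t}\|\theta_{s,S^c}\|_1$. We show by induction that $G(\theta_t)\le CW_t$, starting from $G(\theta_0)=0$.

If $A_{t+1}<a$, then $G(\theta_{t+1})\le2RF(\psi_{t+1})\le C$. Otherwise, consider

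$$g=\nabla\Gamma(\theta_{t+1})-v^*=(r_{t+1}-r_t)/\tau_t.$$

If $\|g_S\|_\infty\le\kappa_1$, Lemma C.1(i) gives the bound at $t+1$ directly. If $\|g_S\|_\infty>\kappa_1$, convexity and Lemma C.1(ii) give

$$G(\theta_{t+1})\le G(\theta_t)-\langle g,\Delta_t\rangle\le G(\theta_t).$$

Since $W_t$ is non-decreasing, the induction closes with the same constant.

**Step 3 (margin).** Decompose

$$\gamma\|\theta\|_1-m(\theta)=\sum_j\big(\gamma|\theta_j|-v_j^*\theta_j\big)+\big(\langle\theta,v^*\rangle-m(\theta)\big).$$

By (2), the last bracket lies in $[0,G(\theta)+\log n]$. For $\theta=\theta_t$ with $A_t\ge a$, the summands with $j\in S$ vanish. Therefore

$$(\gamma-\lambda_2)\|\theta_{t,S^c}\|_1\le\gamma\|\theta_t\|_1-m(\theta_t)\le CW_t. \tag{20}$$

Since $\|\theta_{s,S^c}\|_1\le Y_1(\psi_s)$, we have $W_t\le C\omega_2(A_t)$. Dividing (20) by $\|\theta_t\|_1$ and using (19) gives the following bounds.

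- If $\rho>0$, then $\gamma-\mu_1(\theta_t)\asymp e^{-(\gamma-\lambda_2)A_t}$.
- If $\rho=0$, then $\gamma-\mu_1(\theta_t)\le CA_te^{-\gamma A_t}$.
- If $\rho=0$ and $v^*$ has no zero entry, then $W_t=1$ and $\gamma-\mu_1(\theta_t)\le Ce^{-\gamma A_t}$.

The distance from a point to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities (Hoffman, 1952). Since $m$ is also Lipschitz, $\operatorname{dist}(u,\mathcal U^*)\asymp\gamma-m(u)$ for $\|u\|_1=1$. The same three bounds thus hold for the distance. Enlarging $a$ once more, we also obtain

$$\Gamma(\theta_t)\asymp e^{\gamma A_t}\qquad\text{for }A_t\ge a. \tag{21}$$

**Step 4 (the two clocks).** We have $H_t=\sum_{s<t}\tau_se^{\Gamma(\theta_{s+1})}$, and $\Gamma(\theta_s)$ is non-decreasing. For $0<h\le A_t$, the steps $s<t$ with $A_{s+1}>A_t-h$ have total length at least $h$. Hence

$$\log h+\min\{\Gamma(\theta_s):s\le t,\ A_s>A_t-h\}\ \le\ \log H_t\ \le\ \Gamma(\theta_t)+\log A_t. \tag{22}$$

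The right side is at most $Ce^{\gamma A_t}$ for every $t\ge1$, because $\Gamma(\theta_t)\le RF(\psi_t)$. So there is a constant $H_*$ such that $H_t\ge H_*$ implies $A_t\ge a+1$. For such $t$, (21) and (22) with $h=1$ give

$$\log H_t\asymp e^{\gamma A_t}.$$

This completes (a). Substituting it into (19) and Step 3, with $H_*$ enlarged if necessary, proves (b) and (c).

**Step 5 (limits).** Let $H_t\to\infty$, so that $A_t\to\infty$. By Theorem 4.4, $\theta_{t,j}e^{-v_j^*A_t}$ has a positive limit whenever $v_j^*>0$. With (19), this shows that $\theta_t/\|\theta_t\|_1$ converges to a vector with support exactly $S$. By Step 3, the limit lies in $\mathcal U^*$. Every $u\in\mathcal U^*$ satisfies

$$\gamma\le\langle u,v^*\rangle\le\sum_j|u_j|v_j^*\le\gamma,$$

so its support is contained in $S$.

Finally, $\Gamma(\theta_t)/\|\theta_t\|_1\to\gamma$, so $\Gamma(\theta_t)e^{-\gamma A_t}$ has a limit $\Gamma_\infty>0$. By (22), all limit points of $e^{-\gamma A_t}\log H_t$ lie in $[e^{-\gamma h}\Gamma_\infty,\Gamma_\infty]$ for every $h>0$. Thus $e^{-\gamma A_t}\log H_t\to\Gamma_\infty$, and the remaining limits in (d) follow. ∎

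## D Proofs in Section 4.3

### Proof of Corollary 4.5

Here the constants may also depend on $\alpha$ and $s$. Write $\alpha_t=\alpha(t+1)^{-s}$, $\Gamma_t=\Gamma(\theta_t)$ and $J_t=\Gamma_{t+1}-\Gamma_t\ge0$. Since $\mathcal L(\theta_t)\le1$, we have $H_t\ge2\sum_{i<t}\alpha_i\to\infty$. Appendix C then gives $\Gamma_t\asymp e^{\gamma A_t}\asymp\log H_t$ for large $t$.

The step lengths $\tau_t=2\alpha_te^{-J_t}$ are bounded. With $v=\nabla\Gamma(\theta_{t+1})$, the mean value theorem gives $\Delta_{t,j}=\tau_tv_jp_j$, where $p_j\asymp\cosh\psi_{t+1,j}$. Any maximizer $u$ is supported on $S$ and has $\langle u,v\rangle\ge\gamma$, so $\|v_S\|_\infty\ge\gamma$. Therefore

$$c\tau_te^{\gamma A_{t+1}}\le\langle v,\Delta_t\rangle\le J_t\le R\|\Delta_t\|_1\le C\tau_te^{\gamma A_{t+1}}.$$

It follows that $J_te^{J_t}\asymp\alpha_t\Gamma_{t+1}$ for large $t$. Since $x\le\log(1+xe^x)\le2x$ for $x\ge0$,

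$$J_t\asymp\log(1+\alpha_t\Gamma_{t+1}). \tag{23}$$

In particular, $J_t\ge c\min(1,\alpha_t\Gamma_t)$ for large $t$. Choose a large $t_0$ with $c\alpha_tt\ge1$ for $t\ge t_0$, and choose $c'\in(0,c]$ with $\Gamma_{t_0}\ge c't_0$. By induction, $\Gamma_t\ge c't$ for all $t\ge t_0$. Since $s<1$, (23) then gives $J_t\ge c\log t$, and hence $\Gamma_t\ge ct\log t$ for large $t$.

Conversely, summing (23) gives $\Gamma_t\le Ct\log(2+\Gamma_t)$, which implies $\Gamma_t\le Ct\log t$. Theorem 4.2 now yields the remaining claims. ∎

### Proof of Proposition 4.6

Let $P_t=F(\psi_t)\ge F(0)$. Call step $t$ *stable* if $\tau_tP_t\le\varepsilon_0$. We require $R\varepsilon_0\le F(0)$ and $3R^2\varepsilon_0\le2$, and impose one more smallness condition on $\varepsilon_0$ in Step 2.

**Step 1 (stable steps are greedy and decrease the loss).** Consider a stable step, and let $v=\nabla\Gamma(\theta_t)$. Since $\tau_tR\le1$, we have $\Delta_{t,j}=\tau_tv_jp_j$ with $p_j>0$ and $\sum_jp_j\le3P_t$. By Taylor's theorem, (2) and convexity of $F$, every $v'\in K$ satisfies

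$$F(\psi_{t+1})\le F(\psi_t)+\tau_t\langle\theta_t,v\rangle+\tfrac32R^2\tau_t^2P_t\le F(\psi_t+\tau_tv')+(1+\log n)\tau_t.$$

So the step is $E$-greedy with $E=1+\log n$.

The matrix $-\nabla^2\Gamma$ is a covariance matrix of the samples, so $\Gamma$ and $G$ are $R^2$-smooth in $\|\cdot\|_1$. By the Cauchy–Schwarz inequality, $\|\Delta_t\|_1^2\le3\tau_tP_t\langle v,\Delta_t\rangle$. Together with $\|\Delta_t\|_1\le3R\tau_tP_t$, this gives

$$0\le\langle v,\Delta_t\rangle-\tfrac12R^2\|\Delta_t\|_1^2\le\Gamma(\theta_{t+1})-\Gamma(\theta_t)\le R\|\Delta_t\|_1\le2. \tag{24}$$

**Step 2 (the pointwise bound).** A finite greedy sequence can be continued by exact minimization. The uniform bounds of Appendix B and Lemma C.1 therefore apply to any initial run of stable steps, with constants independent of $\varepsilon_0$.

Let $g=\nabla\Gamma(\theta_t)-v^*=(r_{t+1}-r_t)/\tau_t$. If $\|g_S\|_\infty\le\kappa_1$, then Lemma C.1(i) at $\theta_t$ and the Lipschitz bound on $G$ give

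$$G(\theta_{t+1})\le6R\|\theta_{t,S^c}\|_1+\log n+4.$$

If $\|g_S\|_\infty>\kappa_1$ and $A_{t+1}\ge a$, then smoothness and Lemma C.1(ii) give

$$G(\theta_{t+1})-G(\theta_t)\le-\langle g,\Delta_t\rangle+\tfrac12R^2\|\Delta_t\|_1^2\le(-c+C\varepsilon_0)\,\tau_te^{\gamma A_{t+1}}.$$

Fix $\varepsilon_0$ so that the right side is non-positive. The induction in Step 2 of Appendix C then goes through, and Steps 1–3 there hold along every initial run of stable steps.

**Step 3 (all steps are stable).** Suppose that all steps before $t$ are stable. Then $P_t\le Ce^{\gamma A_t}$, $\mathcal L(\theta_t)\le1$, and (21) holds. Hence $\mathcal L(\theta_t)P_t\le C_0$ for a constant $C_0$ independent of the schedule. With $\eta_*=\varepsilon_0/(2C_0)$, step $t$ is stable as well. By induction, every step is stable.

Finally, $H_t=\sum_{s<t}\tau_se^{\Gamma(\theta_s)}$. By (24), the bounds (22) remain valid after subtracting $2$ from their left side. Steps 4 and 5 of Appendix C then apply, after enlarging $a$ if necessary. ∎
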